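# A sharp speed threshold for cost-driven sequential Monte Carlo minimization of convex costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sequential Monte Carlo; Stochastic optimization; Dynamic optimization; Lower bounds; Gaussian isoperimetry

## Abstract

Sequential Monte Carlo minimization (SMCM) is known to converge to the moving minimizer of a time-varying cost when its propagation radii and particle numbers are large enough. We quantify this requirement for memoryless, convex, 1-Lipschitz costs on $\mathbb R^n$, $n\ge2$. The costs grow with slope at least $1/\kappa$, $\kappa>1$, away from a minimizer that moves at most $A$ per step.

Suppose that propagation is isotropic with radius $r$, and that selection uses cost values but not particle positions. If $r>\kappa A$, greedy selection converges for any particle numbers $M_t\to\infty$. If $A<r<\kappa A$, exponential growth of $M_t$ is necessary in the worst case, and a fast enough exponential growth is sufficient. For $M$ particles with Gaussian increments of standard deviation $\sigma$, the threshold between bounded and linearly growing worst-case error is $\sigma\mu_M=\kappa A$, where $\mu_M$ is the expected maximum of $M$ standard normal variables. Below these thresholds, in high dimension and with at most $e^{bn}$ particles for a small $b>0$, even selection that uses positions can be defeated for a time doubly exponential in $n$.

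## 1. Introduction

We study the resources that SMCM algorithms need in order to follow a moving minimizer. These methods originate in the cost-reference particle filters of [2]. They alternate between selecting particles according to their costs and perturbing the selected particles at random.

Míguez [1] analyzed them under a weak hypothesis on the dynamics: each minimizer lies within a distance $A$ of a known prediction. Proposition 1 of [1] states that some particle approaches the minimizer in probability, provided that the propagation radii and the particle numbers $M_t$ are large enough. Claim 1 of [1] transfers the conclusion to the particle of least cost when the cost has no memory. The radius condition in the proof does not involve the shape of the cost, and no growth rate is given for $M_t$. The simulations in [1] use a fixed radius and a fixed number of particles. It is therefore natural to hope that a radius slightly larger than $A$ and a moderate population are enough, at least for convex costs.

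The main contribution of this paper is to show that they are not, and to locate the exact threshold. For convex costs with condition number $\kappa$, defined in Section 3.1, the critical radius of cost-driven selection is $\kappa A$. Above it, $M_t$ may grow arbitrarily slowly. Below it, one explicit sequence of costs defeats every cost-driven rule whose population stays under a given slowly growing exponential. The rule need not be monotone in the costs and may have unlimited memory.

For Gaussian propagation we obtain the threshold for each finite population size, and it is the same in all dimensions $n\ge2$. In high dimension, and over a very long finite horizon, we extend the lower bound to rules that see the particle positions.

Section 2 fixes the notation and Section 3 describes the costs, the algorithms and related work. The results are stated in Section 4. Section 5 presents the two examples behind the lower bounds and Section 6 concludes. The proofs are in the appendices.

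## 2. Notation

The Euclidean norm and inner product on $\mathbb R^n$ are $|x|$ and $x\cdot y$. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and $a_+=\max\{a,0\}$. The coordinates of a generic point $x$ are $x_1,\dots,x_n$, and $x_{3:n}=(x_3,\dots,x_n)$, which is read as $0$ if $n=2$. Particles carry a superscript, as in $x_t^{(k)}$.

We write $\mu_M$ for the expected maximum of $M$ independent $N(0,1)$ variables. Recall that $\mu_M\sim\sqrt{2\log M}$. In the proofs, $c$ and $C$ are positive constants that may change from line to line.

## 3. Sequential Monte Carlo minimization

### 3.1. Cost functions

Fix $n\ge2$, $A>0$ and $\kappa>1$, and put $m=1/\kappa$. The observations are fixed, as in [1], so we omit them from the notation. The cost at time $t\ge1$ is a function $c_t:\mathbb R^n\to[0,\infty)$ of the current state.

The class $\mathcal C(\kappa,A)$ consists of the sequences $(c_t)$ in which each $c_t$ is convex and 1-Lipschitz and has a minimizer $x_t^o$ with

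$$
c_t(x)-c_t(x_t^o)\ge m|x-x_t^o|\quad\text{for all }x,\qquad |x_{t+1}^o-x_t^o|\le A. \tag{1}
$$

Assumptions 1–3 of [1] then hold with the prediction maps $a_t$ equal to the identity. Known translations, such as those of [1, Section 5.1], reduce to this case by a change of coordinates. The algorithm has access to $c_t$ only through evaluations.

### 3.2. Algorithm

The particle numbers $M_t$ are deterministic.

1. *Initialization.* Place $M_0$ particles in a fixed ball $B(0,R_0)$.
2. *Recursive step.* At time $t\ge1$:
   - (a) *Selection.* Choose parents $i_t^{(k)}\in\{1,\dots,M_{t-1}\}$ for $k=1,\dots,M_t$.
   - (b) *Propagation.* Set $x_t^{(k)}=x_{t-1}^{(i_t^{(k)})}+\xi_t^{(k)}$. The increments $\xi_t^{(k)}$ are fresh independent draws from a density $\gamma$.

A selection rule is **cost-driven** if the parents at time $t$ are a measurable function of

- the past costs $c_s(x_s^{(k)})$, $s<t$;
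- the predicted costs $c_s(x_{s-1}^{(k)})$, $s\le t$;
- the earlier parent indices and independent random numbers.

This covers selection by current, accumulated, discounted or predicted costs, with any resampling scheme. A **general** rule may also use the positions of all earlier particles.

Two cost-driven rules appear in the positive results. *Greedy* selection gives every new particle the same parent, the particle of least cost at time $t-1$ (any particle when $t=1$). *Uniform* selection draws the parents independently and uniformly. Unlike [1], we do not require selection probabilities to be strictly positive.

### 3.3. Related methods and SMCM

Míguez, Crisan and Djurić [3] proved almost sure convergence, with a bound on the number of particles, for two particular algorithms that approximate a maximum a posteriori sequence. Lower bounds on particle numbers are also known for filtering and sampling [4,5]. These results do not address the propagation radius.

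Greedy SMCM with Gaussian increments is the $(1,M)$ evolution strategy with a fixed step size, and $\mu_M$ is its classical progress coefficient [6]. Arnold and Beyer [7] studied the tracking of a moving optimum of a spherical cost through high-dimensional approximations. The slowing of evolution strategies on ridges [8] is a precedent for our first example. Those analyses concern specified strategies on specified functions, whereas our thresholds concern a whole class of costs and all cost-driven rules.

For smooth strongly convex costs, Madden, Becker and Dall'Anese [9] bound the tracking error of first-order methods whose step length is unrestricted. In convex chasing [10,11], movement is charged for, but the player sees the whole cost. Our second example borrows two ideas from lower bounds for parallel optimization: revealing random directions one at a time [12], and hiding a direction behind a convex function that is radial outside a cone [13]. We know of no earlier determination of the thresholds below.

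## 4. Asymptotic convergence and divergence

### 4.1. Cost minimizers

Let $\hat x_t$ be a particle of least cost at time $t$, and set

$$
d_t=\min_k|x_t^{(k)}-x_t^o|,\qquad \hat d_t=|\hat x_t-x_t^o|.
$$

These are the errors considered in Proposition 1 and Claim 1 of [1], respectively. By (1) and the Lipschitz property,

$$
d_t\le\hat d_t\le\kappa d_t. \tag{2}
$$

We state the lower bounds for $d_t$ and the upper bounds for $\hat d_t$.

### 4.2. Assumptions and notations

We consider two alternative kinds of propagation and attach a *speed* $v$ to each.

**Assumption 1 (bounded increments).** The density $\gamma(x)$ depends only on $|x|$. It is continuous and positive for $|x|<r$ and zero for $|x|>r$. We set $v=r$.

**Assumption 2 (Gaussian increments).** The density $\gamma$ is that of $N(0,\sigma^2I)$, and $M_t=M$ for all $t$. We set $v=\sigma\mu_M$.

Assumption 1 includes the uniform and truncated Gaussian densities proposed in [1].

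### 4.3. The threshold

The first result is the lower bound for cost-driven selection.

**Proposition 1.** *Let Assumption 1 or 2 hold, with $v<\kappa A$. There is $b>0$ with the following property. For every $L\ge1$ and $\eta>0$ there is a sequence in $\mathcal C(\kappa,A)$ on which every cost-driven algorithm with $M_t\le Le^{bt}$ satisfies*

$$
\mathbb P\{d_t\ge bt\ \text{ for all }t\ge1\}\ge1-\eta .
$$

The proof is in Appendix A. Intuitively, cost values say nothing about displacements along a level set, so selection can move the population only along the gradient. Condition (1) allows the cosine of the angle between the descent direction and the direction of the minimizer to be as small as $1/\kappa$. The useful speed is then $v/\kappa$.

The next two results show that the constant $\kappa A$ is exact.

**Proposition 2.** *Let Assumption 1 hold. The following statements hold for every sequence in $\mathcal C(\kappa,A)$.*

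*(a) If $r>\kappa A$, selection is greedy and $M_t\to\infty$, then $\mathbb E\hat d_t\to0$.*

*(b) If $r>A$, selection is uniform and $M_t=K^t$ for a large enough integer $K=K(n,\gamma,A)$, then $\hat d_t\to0$ almost surely.*

*(c) If $r>A$ and $M_t=(t+1)^{n+1}$, there is a general selection rule, independent of the costs, for which $\hat d_t\to0$ almost surely.*

**Proposition 3.** *Let Assumption 2 hold, with $\sigma\mu_M>\kappa A$, and let selection be greedy. There are $\theta>0$ and $C<\infty$ such that, for every sequence in $\mathcal C(\kappa,A)$,*

$$
\limsup_{t\to\infty}\mathbb E\,e^{\theta\hat d_t}\le C .
$$

The proofs are in Appendices B and C. Proposition 3 rests on the Gaussian isoperimetric inequality, which explains why its condition does not involve $n$.

Propositions 1 and 2 determine the growth of $M_t$ that cost-driven selection needs in order to converge on all of $\mathcal C(\kappa,A)$.

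| Radius | Particle numbers |
|---|---|
| $r<A$ | None suffice, since the minimizer can outrun every particle. |
| $A<r<\kappa A$ | $\limsup_t t^{-1}\log M_t\ge b$ is necessary, and $M_t=K^t$ suffices. |
| $r>\kappa A$ | Any sequence $M_t\to\infty$ suffices. |

For Gaussian increments, let $M^*$ be the least population for which some cost-driven rule keeps the expected error bounded on every sequence of the class. Propositions 1 and 3 give

$$
\log M^*\sim\frac{\kappa^2A^2}{2\sigma^2}\qquad\text{as }\kappa A/\sigma\to\infty .
$$

Proposition 2(c) shows that Proposition 1 cannot hold for general selection, because polynomially many particles can cover the reachable region. Such a covering is expensive in high dimension. The last result shows that there is no cheap substitute for it.

**Proposition 4.** *Let Assumption 1 or 2 hold, with $v<\kappa A$. There are $b>0$ and $n_0$, depending only on $\kappa,A,v$, with the following property. Let $n\ge n_0$, and take any algorithm with general selection and $M_t\le e^{bn}$ for all $t$. For every sufficiently large $D$ there is a sequence in $\mathcal C(\kappa,A)$, with $|x_1^o|\le3D$, such that*

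$$
\mathbb P\big\{d_t\ge b(D+t)\ \text{ for all }1\le t\le D\exp(e^{bn})\big\}\ge1-e^{-bn}.
$$

*With $v=r$, this remains true if the algorithm also receives subgradients at the evaluated points and chooses the increments itself, subject only to $|\xi_t^{(k)}|\le r$.*

The proof is in Appendix D. In both lower bounds the costs are fixed in advance and do not react to the particles.

## 5. Examples

Both examples assume $v<\kappa A$. Since $mv<A$ and $m<1$, we can fix

$$
\alpha\in(m,1),\qquad v'>v,\qquad \alpha v'<A,\qquad \beta=\sqrt{1-\alpha^2}.
$$

The other parameters are chosen in the appendices, separately for each example.

### 5.1. A ridge that jumps

Let $x_t^o=(D+At,0,\dots,0)$, and define

$$
f_t(x)=\alpha(D+At-x_1)+\beta\big(|x_2-h_t|-h_t\big),\qquad
c_t(x)=\max\{f_t(x),\,m|x-x_t^o|\}, \tag{3}
$$

where $h_t\ge0$. Both terms of the maximum are convex, 1-Lipschitz and zero at $x_t^o$. Hence $(c_t)\in\mathcal C(\kappa,A)$.

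Away from the ridge $\{x_2=h_t\}$, the descent direction of $f_t$ is $(\alpha,\pm\beta,0,\dots,0)$. Particles on the ridge could advance faster, so we make the ridge jump. Given an integer $J$ and numbers $\delta,T>0$, put

$$
T_0=0,\qquad \tau_i=\lceil\delta(T_i+T)\rceil,\qquad T_{i+1}=T_i+J\tau_i,\qquad H_i=3J^2v'\tau_i .
$$

*Block* $i$ consists of the times $T_i<t\le T_{i+1}$. It is divided into $J$ consecutive *phases* of length $\tau_i$, numbered $j=0,\dots,J-1$. During phase $j$ we set

$$
h_t=3jJv'\tau_i\in[0,H_i].
$$

### 5.2. A cone with a false vertex

In this example the particles see an exact cone, but its vertex is not the minimizer. The vertex depends on past random directions, and the offset of the minimizer depends on future ones.

Let $\omega_0,\omega_1,\dots$ be independent $N(0,I/n)$ vectors. For $\rho,\lambda\in(0,1)$, define

$$
U_0=\omega_0,\qquad U_{j+1}=\rho U_j+\sqrt{1-\rho^2}\,\omega_{j+1},\qquad
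W_j=\sqrt{1-\lambda^2}\sum_{i\ge0}\lambda^i\omega_{j+1+i}.
$$

Each $U_j$ and $W_j$ is $N(0,I/n)$, and $W_j$ is independent of $\omega_0,\dots,\omega_j$. Given $\delta>0$ and $g>1$, put

$$
S_j=Dg^j,\qquad P_j=\delta v'\sum_{i<j}S_iU_i,\qquad q_j=P_j+\alpha S_jU_j,\qquad Y_j=q_j+\beta S_jW_j .
$$

The point $q_j$ is the false vertex, and $P_j$ is a reference pursuer that heads for it.

Let $t_0=0$ and $t_{j+1}=t_j+\lceil\delta S_j\rceil$. Phase $j$ consists of the times $t_j<t\le t_{j+1}$. The point $x_t^o$ moves at constant velocity from $Y_j$ at time $t_j$ to $Y_{j+1}$ at time $t_{j+1}$. With $\eta=(\alpha-m)/4$, define

$$
N_j(z)=\sup\{u\cdot z:\ |u|\le1,\ u\cdot W_j\le\eta\}
$$

and, during phase $j$,

$$
c_t(x)=\max\{N_j(x-q_j)-(\eta+\delta A)S_j,\ m|x-x_t^o|\}. \tag{4}
$$

After $J$ phases the cost is frozen.

These functions are convex and 1-Lipschitz. Suppose that

$$
|Y_{j+1}-Y_j|\le\delta AS_j\qquad\text{for all }j<J. \tag{5}
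$$

Then $x_t^o$ moves at most $A$ per step. Moreover,

$$
N_j(x_t^o-q_j)\le N_j(\beta S_jW_j)+\delta AS_j\le(\eta+\delta A)S_j,
$$

so $c_t(x_t^o)=0$. Thus (5) implies $(c_t)\in\mathcal C(\kappa,A)$.

## 6. Conclusions

For the convex costs of Section 3.1, we have shown that:

- with cost-driven selection, the convergence result of [1] holds with arbitrarily slow population growth when $r>\kappa A$, and needs exponential growth when $A<r<\kappa A$;
- with Gaussian propagation, the corresponding threshold for bounded error is $\sigma\mu_M=\kappa A$;
- in high dimension, with at most $e^{bn}$ particles, knowledge of the positions does not lower these thresholds before a doubly exponential time.

We have not settled the boundary cases $v=\kappa A$ and $r=A$, or the best exponential rate between them. The examples are nonsmooth and change shape with time, so smaller classes of costs may have lower thresholds.

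## Appendix A. Proof of Proposition 1

### A.1. Auxiliary results

**Lemma 1.** *Let Assumption 1 or 2 hold and let $v'>v$. There are $C,c>0$ such that, for any selection rule and any $s\ge0$, $\tau\ge1$, the following event has probability at least $1-Ce^{-c\tau}$: every particle of times $s+1,\dots,s+\tau$ lies within $v'\tau$ of its ancestor at time $s$.*

**Proof.** Under Assumption 1 the event is certain. Under Assumption 2, take $v_1\in(v,v')$ and a finite set $\mathcal U$ of unit vectors with $\max_{u\in\mathcal U}u\cdot z\ge(v_1/v')|z|$ for all $z$. The displacement $\Delta$ of any lineage between times $s$ and $t\le s+\tau$ satisfies

$$
u\cdot\Delta\le\sum_{l=s+1}^t\max_k u\cdot\xi_l^{(k)} .
$$

The summands are i.i.d., with mean $v\ge0$ and finite exponential moments. For small $\theta>0$ their moment generating function is at most $e^{\theta(v+v_1)/2}$. The sum therefore exceeds $v_1\tau$ with probability at most $e^{-\theta(v_1-v)\tau/2}$. A union bound over $u$ and $t$ finishes the proof. ∎

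Both lower bounds use a *surrogate run*. It has the same initial particles, increments and random numbers as the true run, but cost evaluations are answered with substitute values. If every substitute equals the true cost at the queried point, the two runs coincide, by induction on time.

### A.2. Choice of parameters

We use the costs (3). Fix $A'\in(\alpha v',A)$ and put $a=A-A'$. Choose $J$ large and $\varepsilon>0$ small so that

$$
\alpha\beta v'+\varepsilon+v'/J\le\beta A',\qquad \varepsilon\le\beta a(\alpha-m)/12 . \tag{A.1}
$$

Choose $\delta$ with $2\delta J\le1$ and $6J^2v'\delta\le\varepsilon$. Let $T\ge\max\{1/\delta,R_0/\varepsilon\}$, to be enlarged below, and set $D=aT$. Then $\tau_i\le2\delta(T_i+T)$, and so

$$
H_i\le\varepsilon(T_i+T),\qquad T_{i+1}\le2(T_i+T)\le2\tau_i/\delta . \tag{A.2}
$$

### A.3. Directions that selection cannot see

Consider a phase $s<t\le s+\tau$ with ridge position $h$. Call a particle of time $s$ *upper* if $x_2>h+v'\tau$, *lower* if $x_2<h-v'\tau$, and *central* otherwise. Its descendants keep this type for all evaluations of the costs of the phase.

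The surrogate run answers a query for $c_t(x)$ with $f_t(x)$, except that $|x_2-h|$ is replaced by $x_2-h$ for upper particles and by $h-x_2$ for lower ones. The answer is invariant under translations of $x$ along a subspace $E$, namely

- $E=(\alpha,-\beta,0,\dots,0)^\perp$ for upper particles;
- $E=(\alpha,\beta,0,\dots,0)^\perp$ for lower particles;
- $E=\{x:x_1=x_2=0\}$ for central particles.

Let $\Pi$ be the orthogonal projection onto $E$. Call the phase *good* if, for every particle of the phase, the displacement $\Delta$ from its ancestor at time $s$ satisfies

$$
|\Delta|\le v'\tau,\qquad |\Pi\Delta|\le\varepsilon\tau . \tag{A.3}
$$

Lemma 1 controls the first inequality. For the second, generate each increment as

$$
\xi=(\tilde\xi-\Pi\tilde\xi)+\chi\,\Pi\tilde\xi,
$$

where $\tilde\xi\sim\gamma$ and the fair sign $\chi$ are fresh and independent. The subspace is determined before the increment is drawn, and $\gamma$ is invariant under reflections. The increments therefore have the required joint law.

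Condition on the history up to time $s$, on the vectors $\tilde\xi$ of the phase, and on the random numbers of the selection rule. The surrogate answers in the phase do not depend on its signs. Since selection is cost-driven, neither does its genealogy. Each $\Pi\Delta$ is thus a sum of fixed vectors multiplied by independent signs.

Hoeffding's inequality [14] states that $\mathbb P\{|\sum\chi_la_l|>y\}\le2\exp(-y^2/(2\sum a_l^2))$ for real $a_l$. Put $Z_t=\max_k|\tilde\xi_t^{(k)}|$. Applied to each coordinate, the inequality bounds the conditional probability of $|\Pi\Delta|>\varepsilon\tau$ by

$$
2n\exp\Big(-\frac{\varepsilon^2\tau^2}{2n\sum_{t=s+1}^{s+\tau}Z_t^2}\Big).
$$

Under either assumption, the independent variables $Z_t^2$ have a uniformly bounded exponential moment. Hence $\sum Z_t^2\le C\tau$ except with probability $e^{-\tau}$.

Let $\bar M$ be the largest $M_t$ in the phase. A union bound over at most $\tau\bar M$ particles shows that the phase is bad with probability at most $C\bar Me^{-c_0\tau}$. The constants $C,c_0>0$ do not depend on $T$, $L$ or the rule.

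Take $b=\min\{c_0\delta/4,\,a/2\}$. By (A.2), $\bar M\le Le^{c_0\tau_i/2}$ in block $i$. Since $\tau_i\ge\delta(T+i)$, the probability that some phase is bad is at most

$$
CJL\sum_{i\ge0}e^{-c_0\delta(T+i)/2}.
$$

This is less than $\eta$ for large $T$. From now on, assume that all phases are good.

### A.4. A barrier for the particles

Define the 1-Lipschitz function

$$
\Psi_i(x)=\beta x_1+\alpha(|x_2|-H_i)_+
=\max\{\beta x_1,\ \beta x_1+\alpha x_2-\alpha H_i,\ \beta x_1-\alpha x_2-\alpha H_i\}.
$$

Follow a lineage through a phase of block $i$. If it is upper, (A.3) gives

$$
\beta\Delta_1\le(\alpha\beta v'+\varepsilon)\tau_i,\qquad \beta\Delta_1+\alpha\Delta_2\le\varepsilon\tau_i .
$$

The lineage stays in $\{x_2>h\}$, where the third term of the maximum does not exceed the first. So $\Psi_i$ increases by at most $(\alpha\beta v'+\varepsilon)\tau_i$.

A lower lineage stays in $\{x_2<h\}$, where the second term does not exceed the first, because $h\le H_i$. It satisfies the same bound on $\beta\Delta_1$, and $\beta\Delta_1-\alpha\Delta_2\le\varepsilon\tau_i$. The same conclusion follows. For a central lineage the increase is at most $v'\tau_i$.

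A lineage is central at most once per block. Otherwise two ridge positions would differ by at most $2v'\tau_i+(J-1)v'\tau_i$, whereas they differ by at least $3Jv'\tau_i$. By (A.1), $\Psi_i$ therefore increases by at most $\beta A'J\tau_i$ over the block. Since $\Psi_{i+1}\le\Psi_i$, every particle of time $T_i$ satisfies $\Psi_i\le R_0+\beta A'T_i$.

Now let $t$ be in block $i$, and let $x$ be a particle of time $t-1$ or $t$. It lies within $Jv'\tau_i\le H_i$ of its ancestor at time $T_i$. By (A.2),

$$
\beta x_1+\alpha|x_2|\le R_0+\beta A't+2H_i\le\beta A't+3\varepsilon(t+T).
$$

Every subspace $E$ contains the last $n-2$ coordinate directions, so (A.3) also gives

$$
|x_{3:n}|\le R_0+\varepsilon T_{i+1}\le3\varepsilon(t+T).
$$

Put $z=D+At-x_1$. Then $\beta z-\alpha|x_2|\ge(\beta a-3\varepsilon)(t+T)\ge\beta a(t+T)/2$. In particular,

$$
z\ge a(t+T)/2,\qquad \beta z\ge\alpha|x_2| . \tag{A.4}
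$$

The second inequality implies $\alpha z+\beta|x_2|\ge\alpha(z^2+x_2^2)^{1/2}$, as one sees by squaring. Since $f_t(x)\ge\alpha z+\beta|x_2|-2H_i$, we obtain from (A.1)

$$
f_t(x)-m|x-x_t^o|\ge(\alpha-m)z-2H_i-|x_{3:n}|\ge(6\varepsilon-5\varepsilon)(t+T)>0 .
$$

Thus $c_t=f_t$ at every queried point. Upper and lower particles stay on their side of the ridge, so every surrogate answer is the true cost and the two runs coincide. Finally, (A.4) gives $d_t\ge at/2\ge bt$. ∎

## Appendix B. Proof of Proposition 2

### B.1. Part (a)

Fix $\varepsilon\in(0,mr-A)$. Call step $t\ge2$ *dense* if every point of $B(0,r)$ is at distance less than $\varepsilon^2/(2r)$ from some $\xi_t^{(k)}$. This event is independent of the past. Its failure probability $p_t$ tends to zero, by compactness and the positivity of $\gamma$.

Write $x=\hat x_{t-1}$. In a dense step,

$$
c_t(\hat x_t)<\min_{B(x,r)}c_t+\varepsilon^2/(2r). \tag{B.1}
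$$

We claim that (B.1) implies

$$
\hat d_t\le\max\{\varepsilon,\ |x-x_t^o|-mr+\varepsilon\}. \tag{B.2}
$$

Suppose not. Let $u=(x_t^o-\hat x_t)/\hat d_t$ and $w=\hat x_t-x$. Since $|x_t^o-x|\ge\hat d_t+w\cdot u$, we have $w\cdot u<mr-\varepsilon$. The point $y=\hat x_t+\varepsilon u$ lies between $\hat x_t$ and $x_t^o$. Convexity and (1) give $c_t(y)\le c_t(\hat x_t)-m\varepsilon$. Moreover,

$$
|y-x|^2\le r^2+2\varepsilon mr-\varepsilon^2 .
$$

So $y$ is within $m\varepsilon-\varepsilon^2/(2r)$ of $B(x,r)$, and this number is positive. The projection of $y$ onto the ball has cost at most $c_t(\hat x_t)-\varepsilon^2/(2r)$. This contradicts (B.1) and proves (B.2).

Put $a=mr-A-\varepsilon>0$ and $G_t=(\hat d_t-\varepsilon)_+$. In a dense step, (B.2) gives $G_t\le(G_{t-1}-a)_+$. In every step, $G_t\le G_{t-1}+A+r$. Since $e^{(G-a)_+}-1\le e^{-a}(e^G-1)$ for $G\ge0$, the finite numbers $u_t=\mathbb Ee^{G_t}-1$ satisfy

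$$
u_t\le e^{-a}u_{t-1}+p_te^{A+r}(1+u_{t-1}).
$$

Hence $u_t\to0$ and $\limsup_t\mathbb E\hat d_t\le\varepsilon$. Now let $\varepsilon\downarrow0$. ∎

### B.2. Parts (b) and (c)

Let $\varepsilon=(r-A)/4$, and partition $\mathbb R^n$ into congruent cubes of diameter $\varepsilon$. Fix $s\ge1$ and condition on the history up to time $s$.

Set $z_s=x_s^{(1)}$. For $t>s$, let $z_t$ be the point of $B(z_{t-1},A+\varepsilon)$ nearest to $x_t^o$. The distance $|z_t-x_t^o|$ decreases by at least $\varepsilon$ per step until it vanishes, and then remains zero.

Let $Q_t$ be the cube containing $z_t$. Points of $Q_{t-1}$ are within $A+3\varepsilon<r$ of points of $B(z_t,\varepsilon)\supset Q_t$. The child of a particle in $Q_{t-1}$ therefore has density at least some $\gamma_0>0$ on $B(z_t,\varepsilon)$. In particular, it falls in $Q_t$ with probability at least some $p>0$.

For (b), take $K\ge16/p$ and let $N_t$ count the particles in $Q_t$. Given the past, $N_t$ is binomial with mean at least $16N_{t-1}$. A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. Hence $N_t\ge2^{t-s}$ for all $t\ge s$, with probability at least

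$$
1-\sum_{j\ge1}e^{-2^j}>1/2 .
$$

For large $t$, given $N_{t-1}\ge2^{t-1-s}$, no particle falls in $B(x_t^o,1/t)$ with probability at most $\exp(-c\,2^{t-s}t^{-n})$. These bounds are summable. So the event $\{d_t\to0\}$ has conditional probability at least $1/2$, for every $s$. Lévy's zero–one law shows that it has probability one, and (2) gives $\hat d_t\to0$.

For (c), select each parent independently by choosing an occupied cube uniformly and then a particle in it. At most $Ct^n$ cubes are occupied at time $t-1$. If $Q_{t-1}$ is occupied, then $Q_t$ is occupied except with probability $e^{-ct}$. For large $t$, under the same condition, $B(x_t^o,t^{-1/(2n)})$ is occupied except with probability $e^{-c\sqrt t}$. The event $\{d_t\to0\}$ thus has conditional probability at least $1/2$ for all large $s$, and we conclude as before. ∎

## Appendix C. Proof of Proposition 3

By rescaling, assume $\sigma=1$. The hypothesis forces $M\ge2$.

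We use the Gaussian isoperimetric inequality [15,16] in the following form. Let $\varphi$ be the density of $N(z,I)$, and let $\mathcal S$ be a convex body with $\int_{\mathcal S}\varphi=p$. Then

$$
\int_{\partial\mathcal S}\varphi\ \ge\ \mathcal I(p):=\Phi'(\Phi^{-1}(p)), \tag{C.1}
$$

where $\Phi$ is the standard normal distribution function and the integral is with respect to surface measure.

**Lemma 2.** *Let $f$ be convex and 1-Lipschitz, with $f(x)-f(0)\ge m|x|$. Let $z\ne0$, and let $X$ be the point with least value of $f$ among $M$ independent $N(z,I)$ samples. Then*

$$
\mathbb E|X|\le|z|-m\mu_M+\frac{4n}{|z|}+M\sqrt n\,e^{-|z|^2/4}.
$$

**Proof.** The level sets of $f$ have measure zero. For $p\in(0,1)$, let $\mathcal S_p$ be the sublevel set of probability $p$ under $\varphi$. It is a convex body with $0$ in its interior. If $F(x)$ is the probability of $\{f\le f(x)\}$, the density of $X$ is

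$$
M(1-F(x))^{M-1}\varphi(x)=\varphi(x)\int_0^1w(p)\,\mathbf 1_{\mathcal S_p}(x)\,dp,\qquad w(p)=M(M-1)(1-p)^{M-2}. \tag{C.2}
$$

The same formula, with half-lines in place of $\mathcal S_p$, describes the minimum of $M$ standard normal variables. Since $\int_{-\infty}^{\Phi^{-1}(p)}y\,\Phi'(y)\,dy=-\mathcal I(p)$, it yields

$$
\int_0^1w(p)\,\mathcal I(p)\,dp=\mu_M . \tag{C.3}
$$

Let $V(x)=x/|x|$. At almost every $x\in\partial\mathcal S_p$, the outer unit normal is $\nu=y/|y|$, where $y$ is a subgradient of $f$ at $x$. We have $|y|\le1$ and $y\cdot x\ge f(x)-f(0)\ge m|x|$. Hence $V\cdot\nu\ge m$.

Apply the divergence theorem to $\varphi V$ on $\mathcal S_p$. The singularity at $0$ contributes nothing, because $n\ge2$. With (C.1), we get

$$
\int_{\mathcal S_p}\Big(\frac{n-1}{|x|}-(x-z)\cdot V(x)\Big)\varphi(x)\,dx=\int_{\partial\mathcal S_p}\varphi\,V\cdot\nu\ \ge\ m\,\mathcal I(p).
$$

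Integrate against $w(p)$, and use (C.2), (C.3) and $(x-z)\cdot V(x)\ge|x|-|z|$. This gives

$$
\mathbb E|X|\le|z|-m\mu_M+(n-1)\,\mathbb E|X|^{-1}.
$$

The event $|X|>|z|/4$ contributes at most $4n/|z|$ to the last term. If $|x|\le|z|/4$, then $|x-z|^2\ge|x|^2+|z|^2/2$. On that ball the density of $X$ is therefore at most $Me^{-|z|^2/4}$ times the density of $\xi\sim N(0,I)$. Finally, $(n-1)\mathbb E|\xi|^{-1}=\mathbb E|\xi|\le\sqrt n$. ∎

We finish with an exponential drift argument in the manner of Hajek [17]. Put $a=m\mu_M-A>0$. Choose $R$ so that the last two terms in Lemma 2 sum to at most $a/4$ when $|z|\ge R$.

Let $z=\hat x_{t-1}-x_t^o$, $\Delta=\hat d_t-|z|$ and $Z=\max_k|\xi_t^{(k)}|$. Then $|\Delta|\le Z$, so $e^{\theta\Delta}\le1+\theta\Delta+\theta^2Z^2e^Z$ for $\theta\in(0,1]$. Choose such a $\theta$ with $\theta\,\mathbb E[Z^2e^Z]\le a/4$. When $|z|\ge R$, Lemma 2 gives

$$
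\mathbb E[e^{\theta\Delta}\mid\text{past}]\le e^{-\theta(A+a/2)} .
$$

Since $|z|\le\hat d_{t-1}+A$, it follows that

$$
\mathbb Ee^{\theta\hat d_t}\le e^{-\theta a/2}\,\mathbb Ee^{\theta\hat d_{t-1}}+e^{\theta R}\,\mathbb Ee^{\theta Z}.
$$

Iterating from $\mathbb Ee^{\theta\hat d_1}<\infty$ proves the proposition. ∎

## Appendix D. Proof of Proposition 4

### D.1. Choice of parameters

We use the construction of Section 5.2. For small $\delta$, define $\lambda,\rho\in(0,1)$ by

$$
\lambda=1-\delta\alpha v',\qquad \alpha^2(1-\rho^2)=\beta^2(1-\lambda^2).
$$

Then $1-\rho=\delta\beta^2v'/\alpha+O(\delta^2)$. Using $W_j=\sqrt{1-\lambda^2}\,\omega_{j+1}+\lambda W_{j+1}$, we find

$$
\frac{Y_{j+1}-Y_j}{S_j}=(\delta v'-\alpha+g\alpha\rho)U_j+\big(g\alpha\sqrt{1-\rho^2}-\beta\sqrt{1-\lambda^2}\big)\omega_{j+1}+\beta(g-\lambda)W_{j+1}.
$$

The three vectors on the right are independent. The left side is thus $N(0,\Gamma^2I/n)$, where $\Gamma^2$ is the sum of the squared coefficients. At $g=1$ the coefficients are $\delta\alpha^2v'+O(\delta^2)$, $0$ and $\delta\alpha\beta v'$. Hence $\Gamma=\delta\alpha v'+O(\delta^2)$ at $g=1$.

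Since $\alpha v'<A$, we can fix $\delta$ small, and then $g>1$ close to 1, so that

$$
\Gamma<\delta A,\qquad \delta(v'+A)\le\eta\alpha/4 . \tag{D.1}
$$

A last parameter $\zeta\in(0,1/2)$ will be taken small, with $\Gamma(1+\zeta)\le\delta A$. Below, $o(1)$ denotes terms that vanish as $\zeta\to0$, uniformly in $j$, $n$, $D$ and the particle. The parameters $\delta,g,\zeta$ depend only on $\kappa,A,v$.

### D.2. The surrogate run

During phase $j$, answer every query with the function

$$
x\mapsto|x-q_j|-(\eta+\delta A)S_j, \tag{D.2}
$$

and with its subgradient if one is requested. In this run, $P_j$ and the particles of time $t_j$ are jointly independent of $\omega_j,\omega_{j+1},\dots$. Consider the following conditions for all $j<J$.

1. Inequality (5) holds, and $|U_j|,|W_j|\in[1-\zeta,1+\zeta]$.
2. Every particle $X$ of time $t_j$ satisfies $|(X-P_j)\cdot\omega_j|\le\zeta|X-P_j|$ and $|(X-q_j)\cdot W_j|\le\zeta|X-q_j|$.
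3. Every particle of phase $j$ lies within $\delta v'S_j$ of its ancestor at time $t_j$.

In each inner product of condition 2, the second factor is $N(0,I/n)$ and is independent of the first. Normal and chi-square tail bounds show that condition 1 or 2 fails with probability at most $CJe^{bn}e^{-c_1n}$, where $c_1>0$ depends only on $\zeta$. Take $b\le c_1/5$ and $J=\lceil e^{2bn}\rceil$. For $n\ge n_0$, this probability is at most $e^{-bn}/2$.

Apply Lemma 1 with a speed in $(v,v')$. For large $D$, condition 3 fails with probability at most $\sum_jCe^{-c\delta S_j}\le e^{-bn}/2$. If the algorithm chooses increments of length at most $r$, condition 3 holds surely for large $D$.

Assume from now on that the three conditions hold and that $D\ge R_0$.

### D.3. No particle overtakes the reference pursuer

Let $X$ be a particle of time $t_j$. Conditions 1 and 3 give

$$
|X-P_j|\le R_0+3\delta v'\sum_{i<j}S_i\le\Lambda S_j,\qquad \Lambda=1+\frac{3\delta v'}{g-1}.
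$$

Let $G_j$ be the maximum of $(X-P_j)\cdot U_j/S_j$ over these particles. Condition 2 gives $G_0\le\zeta\Lambda$. For a particle $X'$ of time $t_{j+1}$, condition 3 gives

$$
(X'-P_{j+1})\cdot U_j\le S_jG_j+\delta v'S_j\big(|U_j|-|U_j|^2\big)\le S_j(G_j+\delta v'\zeta).
$$

By the recursion for $U_{j+1}$ and condition 2,

$$
G_{j+1}\le\frac\rho g\,(G_j+\delta v'\zeta)+\zeta\Lambda .
$$

Induction yields $G_j\le\zeta(\Lambda+\delta v')/(1-\rho)$ for all $j<J$.

Put $\ell=|X-q_j|/S_j$. Then

$$
\alpha-o(1)\le\frac{\alpha|U_j|^2-G_j}{|U_j|}\le\ell\le\Lambda+2 . \tag{D.3}
$$

Expanding $|X-q_j-\beta S_jW_j|^2$ and using conditions 1 and 2, we also obtain

$$
|X-Y_j|/S_j=\sqrt{\ell^2+\beta^2}+o(1). \tag{D.4}
$$

### D.4. The surrogate answers are correct

Every point $x$ queried in phase $j$ is within $\delta v'S_j$ of a particle $X$ of time $t_j$. By (D.1), (D.3) and conditions 1 and 2,

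$$
(x-q_j)\cdot W_j\le\big(\eta\alpha/4+o(1)\big)S_j,\qquad |x-q_j|\ge\big(3\alpha/4-o(1)\big)S_j .
$$

For small $\zeta$, the unit vector $u$ in the direction of $x-q_j$ therefore satisfies $u\cdot W_j<\eta$. So $N_j(x-q_j)=|x-q_j|$.

During the phase, $|x_t^o-Y_j|\le\delta AS_j$. By (D.4), the first term of (4) exceeds the second by at least

$$
S_j\Big[\ell-m\sqrt{\ell^2+\beta^2}-\eta-2\delta(v'+A)-o(1)\Big].
$$

The function $\ell\mapsto\ell-m\sqrt{\ell^2+\beta^2}$ is increasing and equals $\alpha-m=4\eta$ at $\ell=\alpha$. By (D.1) and (D.3), the bracket is at least $5\eta/2-o(1)$, which is positive for small $\zeta$.

These inequalities are strict, so $c_t$ agrees with (D.2) in a neighborhood of every queried point. The true and surrogate runs coincide up to time $t_J$.

For small $\zeta$, (D.1), (D.3) and (D.4) also give, throughout phase $j$,

$$
d_t\ge\big(1-\delta(v'+A)-o(1)\big)S_j\ge S_j/2 .
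$$

Here $S_j\ge D$, and $t\le t_{j+1}\le2\delta gS_j/(g-1)$ once $\delta D\ge1$. Taking $b$ small enough, we get $d_t\ge b(D+t)$. For $n\ge n_0$,

$$
t_J\ge\delta Dg^{J-1}\ge D\exp(e^{bn}).
$$

Also $|x_1^o|\le(\alpha+\beta)(1+\zeta)D+A\le3D$ for large $D$.

Conditions 1–3 hold with probability at least $1-e^{-bn}$, jointly over the vectors $\omega_j$ and the randomness of the algorithm. By Fubini's theorem, some realization of the $\omega_j$ gives them at least this conditional probability. That realization satisfies condition 1, which involves only the $\omega_j$. It therefore defines a fixed sequence in $\mathcal C(\kappa,A)$ with the required property. ∎
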